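\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}{\par\noindent{\bf Proof:} }{\hfill$\blacksquare$\par\medskip}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathbf F}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How Many Trades Does One Change Point Require?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stock follows a geometric Brownian motion with volatility $\sigma$. At an unobservable exponential time its drift jumps from a known nonzero value to one of finitely many levels, at least one of which has the opposite sign. An investor sees only prices, holds zero or one share over a finite horizon, and pays no transaction costs. We compute the expected profit lost by restricting her to $n$ round trips, as $\sigma\to0$ with the other parameters fixed. For fixed $n$ the loss is asymptotic to an explicit constant times $\sigma^2$ times the $n$-fold iterated logarithm of $1/\sigma^2$. A recursion of scalar differential equations gives the loss up to $o(\sigma^2)$, uniformly in $n\ge2$. It follows that the number of round trips needed to bring the loss below a given multiple of $\sigma^2$ is $\log^*(1/\sigma)+O(1)$.
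\end{abstract}

\section{Introduction}

An investor trades one share of a stock whose drift will change once, at a time and to a level that she cannot observe. If she could see the drift, one purchase and one sale would be enough. Since she sees only prices, she may act on a false alarm, and undoing that action uses up trades. How much does she lose if she is allowed only $n$ round trips? When prices are very informative, how many round trips does she need?

In general terms, these questions ask how the value of a partially observed impulse control problem depends on the number $N$ of interventions. Our model is the stock example of \cite{AKL} Abbas-Turki, Karatzas and Li (2014). They fix $N$, reduce the problem to full observation by a change of measure, and treat one round trip numerically. They recall that the values converge as $N\to\infty$, but do not study the effect of the constraint.

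Earlier work covers the two extreme budgets. A single irreversible decision is the subject of quickest detection, going back to \cite{Shi} Shiryaev (1963), and of selling problems such as those in \cite{BL} Beibel and Lerche (1997) and \cite{EL} Ekstr\"om and Lindberg (2013). For several possible post-change levels, first-order asymptotics are due to \cite{DPY} Dayanik, Powell and Yamazaki (2013) and \cite{DY} Dayanik and Yamazaki (2013). With unlimited revisions the problem is one of filtering, and errors of order $\eps\log(1/\eps)$ are known from \cite{KZ} Khasminskii and Zeitouni (1996). Repeated decisions with a charge for each switch, in place of a bound on their number, are studied by \cite{DZZ} Dai, Zhang and Zhu (2010), \cite{Gap} Gapeev (2016) and \cite{MUZ} Muravlev, Urusov and Zhitlukhin (2021). For a fixed model with constant switching costs, \cite{HJ} Hamad\`ene and Jeanblanc (2007) bound the loss from allowing $n$ switches by $O(1/n)$.

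This paper treats all the intermediate budgets, in the limit where the volatility $\sigma$ tends to zero and the other parameters stay fixed. We assume that the initial drift is nonzero, that there are finitely many possible new levels, and that one of them has the opposite sign. Let $V_n$ be the best expected profit from $n$ round trips and $V_\infty=\lim_nV_n$. For each fixed $n\ge2$, Theorem \ref{thm fixed} gives explicit constants $K(0)>0$ and $D_n$ such that
\begin{equation}\label{intro}
V_\infty-V_n=\sigma^2\Big(K(0)\,\underbrace{\log\cdots\log}_{n\text{ times}}\frac1{\sigma^2}+D_n+o(1)\Big).
\end{equation}
Thus no fixed budget makes the loss $O(\sigma^2)$. Theorem \ref{thm uniform} identifies the loss up to $o(\sigma^2)$ uniformly in $n\ge2$, and gives threshold strategies with that accuracy. Theorem \ref{thm logstar} deduces that, for each $\delta>0$, the least budget with loss at most $\delta\sigma^2$ is $\log^*(1/\sigma)+O(1)$. Here $\log^*x$ is the number of times the logarithm must be applied to $x$ to reach a value at most $1$.

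The mechanism is as follows. Measure losses in units of $\sigma^2$. Waiting until the posterior odds reach a level $y$ costs about $\log y$ in delay, and produces false alarms at a rate of order $1/y$. After a false alarm the investor faces the same problem with one round trip less. If that problem has loss $\Delta$, she minimizes an expression like $\log y+\Delta/y$ and obtains about $\log\Delta$. Tradeoffs of this form are known in computer science, for instance for the number of adaptive sampling rounds in \cite{AAAK} Agarwal, Agarwal, Assadi and Khanna (2017). We know of no earlier result like (\ref{intro}) for change point problems. The leading terms that we obtain for $n=1$ and $n=\infty$ are of the known types just cited. We prove them here in the forms we need.

Section \ref{sec model} states the model and defines the constants. Section \ref{sec reduction} bounds the loss from both sides by a deterministic recursion. Section \ref{sec asymp} analyzes the recursion and proves the three theorems. Section \ref{sec disc} describes the resulting strategies and the scope of the results.

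\section{Problem formulation}\label{sec model}

Section \ref{subsec price} introduces the trading problem, and Section \ref{subsec const} collects notation.

\subsection{The price process and the trading budget}\label{subsec price}

Let a Brownian motion $W$ and random variables $\rho$, $U$ be independent, with
\[
\Prob(\rho>t)=e^{-\lambda t},\qquad \Prob(U=\mu_j)=p_j,\quad j=0,\dots,m,
\]
where $\lambda>0$. Put $\theta(t)=\mu_0$ for $t<\rho$ and $\theta(t)=U$ for $t\ge\rho$. On a finite interval $[0,T]$ the price satisfies
\[
dX(t)=X(t)\big(\theta(t)\,dt+\sigma\,dW(t)\big),\qquad X(0)=x_0>0,
\]
and $\F$ is the augmented filtration of $X$. The following assumption is in force throughout.

\begin{assumption}\label{assump}
The levels $\mu_0,\dots,\mu_m$ are distinct, $p_0\ge0$, and $p_j>0$ for $j\ge1$. The set $J:=\{j:\mu_j\mu_0<0\}$ is not empty.
\end{assumption}

We also put $J':=\{j\ge1:\mu_j\mu_0>0\}$. The value of $n$ round trips is
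\begin{equation}
V_n:=\sup\ \E\sum_{i=1}^n\big(X(\tau_{2i})-X(\tau_{2i-1})\big),
\end{equation}
where the supremum is over $\F$-stopping times $0\le\tau_1\le\dots\le\tau_{2n}\le T$. Let $V_\infty:=\lim_nV_n$. An investor who observes $\theta$ earns $\overline V:=\E\int_0^T\theta(t)^+X(t)\,dt$, using one round trip. Our object of study is the normalized loss
\begin{equation}
\Delta_n:=\sigma^{-2}(V_\infty-V_n),
\end{equation}
which is nonnegative and nonincreasing in $n$.

\subsection{Notation and constants}\label{subsec const}

We write
\[
\eps:=\sigma^2,\qquad \ell=\ell_1:=\log(1/\eps),\qquad \ell_{n+1}:=\log\ell_n .
\]
All estimates are for sufficiently small $\sigma$. The letters $c,C$ denote positive constants that may change from line to line and depend only on the model parameters other than $\sigma$. A maximum over the empty set is zero.

For $j,k\in J\cup J'$ define $\omega_j:=\mu_j-\mu_0$, the information numbers $I_j:=\omega_j^2/2$ and $I_{jk}:=(\mu_j-\mu_k)^2/2$, and the positive functions
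\begin{equation}
\begin{aligned}
w(t)&:=x_0|\mu_0|e^{\mu_0t}\big(p_0+(1-p_0)e^{-\lambda t}\big),&\qquad \kappa_j&:=w/I_j,\\
f_j(t)&:=x_0|\mu_j|\,p_j\lambda e^{(\mu_0-\lambda)t},& q_j&:=f_j/I_j .
\end{aligned}
\end{equation}
For $j\in J$ let
\[
\gamma_j:=1\quad\text{if }\mu_0<0,\qquad
\gamma_j:=\max\Big\{1,\ \max_{k\in J'}\frac{I_j}{I_{jk}}-1\Big\}\quad\text{if }\mu_0>0 .
\]
Finally, set
\begin{equation}
K(t):=\sum_{j\in J}\int_t^Tq_j(s)\,ds,\qquad K_1(t):=\sum_{j\in J}\gamma_j\int_t^Tq_j(s)\,ds,
\end{equation}
and $K_n:=K$ for $n\ge2$. Each of these functions lies between $c(T-t)$ and $C(T-t)$.

\section{Reducing the problem to a recursion}\label{sec reduction}

Section \ref{subsec measure} turns the problem into a fully observed switching problem, and shows that the state process stays close to the coordinate axes. Section \ref{subsec last} analyzes the last decision. Section \ref{subsec earlier} treats the earlier decisions by a verification argument.

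\subsection{The measure change}\label{subsec measure}

We use the measure change method of \cite{AKL}, with the share as num\'eraire and with the no-change scenario as reference. Let
\[
W^0(t):=\sigma^{-1}\big[\log(X(t)/x_0)-(\mu_0+\sigma^2/2)t\big].
\]
This process generates $\F$, and is a Brownian motion under a measure $\Prob^0$ equivalent to $\Prob$ on $\F(T)$. For $j\in J\cup J'$ put
\begin{align*}
L_j(s,t)&:=\exp\big\{\omega_j(W^0(t)-W^0(s))/\sigma-I_j(t-s)/\eps\big\},\\
Z_j(t)&:=\frac1{w(t)}\int_0^tf_j(s)e^{\mu_j(t-s)}L_j(s,t)\,ds .
\end{align*}
The vector $Z=(Z_j)_{j\in J\cup J'}$ of weighted posterior odds starts at $0$ and solves
\begin{equation}\label{sde}
dZ_j=\big(f_j/w+(\mu_j-w'/w)Z_j\big)dt+\sigma^{-1}\omega_jZ_j\,dW^0 .
\end{equation}
For a nonnegative vector $z$ write $S=\sum_{j\in J}z_j$, $S'=\sum_{k\in J'}z_k$ and $|z|=S+S'$. We abbreviate $S(Z(t))$ to $S(t)$, and likewise for $S'$. Define
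\[
r_0:=S,\qquad r_1:=1+S',\qquad h_0:=(S-1-S')^+,\qquad h_1:=(1+S'-S)^+,
\]
so that $h_i=r_i-r_0\wedge r_1$.

Let $\pi(t)\in\{0,1\}$ be the number of shares held. We say that the \emph{alarm is on}, and write $\alpha(t)=1$, when the position is the wrong one for the drift $\mu_0$. Thus $\alpha=\pi$ if $\mu_0<0$, and $\alpha=1-\pi$ if $\mu_0>0$. The \emph{regret} and the \emph{cost} of a strategy over a time interval are, respectively,
\[
\eps^{-1}\E^0\int w(t)\,r_{\alpha(t)}(Z(t))\,dt\qquad\text{and}\qquad
\eps^{-1}\E^0\int w(t)\,h_{\alpha(t)}(Z(t))\,dt .
\]

\begin{lemma}\label{lem measure}
We have $\overline V-V_\infty=\E^0\int_0^Tw\,(r_0\wedge r_1)(Z)\,dt$. Moreover, $\Delta_n$ is the infimum of the cost over $[0,T]$ among strategies with $n$ round trips.
\end{lemma}
\begin{proof}
The expected profit of a strategy is $\E\int_0^T\pi\theta X\,dt$. Write $X(t)=x_0\mathcal E(t)\exp\int_0^t\theta\,ds$, where $\mathcal E(t)=e^{\sigma W(t)-\sigma^2t/2}$. Under the measure $\mathcal E(T)\cdot\Prob$ the pair $(\rho,U)$ keeps its law. Given this pair, $W^0$ is a Brownian motion with drift $(\theta-\mu_0)/\sigma$. By Girsanov's theorem, for bounded $\F(t)$-measurable $Y$,
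\[
\E\big[Y|\theta(t)|X(t);\,\theta(t)=\mu_j\big]=
\begin{cases}\E^0[Yw(t)],&j=0,\\ \E^0[Yw(t)Z_j(t)],&j\in J\cup J'.\end{cases}
\]
A level equal to zero contributes nothing. Summing over $j$ shows that $\overline V$ minus the expected profit equals $\E^0\int_0^Tw\,r_\alpha(Z)\,dt$. Now fix $\sigma$, choose $\alpha$ to minimize $r_\alpha(Z)$ at the points of a time grid, and keep it constant in between. The cost of this strategy tends to zero with the mesh, because $t\mapsto Z(t)$ is continuous in $L^1$. Both claims follow.
\end{proof}

We shall also start (\ref{sde}) from an arbitrary point $(t_0,z)$. Then
\[
w(t)Z_j(t)=\int_{[t_0,t]}e^{\mu_j(t-s)}L_j(s,t)\,F_j(ds),\qquad F_j(ds):=w(t_0)z_j\,\delta_{t_0}(ds)+f_j(s)\,ds .
\]
Let $\Prob^{j,s}:=L_j(s,T)\cdot\Prob^0$, which agrees with $\Prob^0$ on $\F(s)$. For a stopping time $\tau$ in $[t_0,T]$ and an $\F(\tau)$-measurable $Y\ge0$, optional sampling gives
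\begin{equation}\label{bias}
\E^0[w(\tau)Z_j(\tau)Y]=\int_{[t_0,T]}\E^{j,s}\big[e^{\mu_j(\tau-s)}Y;\,\tau\ge s\big]F_j(ds).
\end{equation}
In particular,
\begin{equation}\label{mean}
\E^0Z_j(\tau)\le C(1+z_j),\qquad \E^0Z_j(t)\ge c(z_j+t-t_0).
\end{equation}

The coordinates of $Z$ are driven by the same Brownian motion. Nevertheless, under $\Prob^0$ two of them are rarely large together. We measure this by
\[
G(z):=\sum_{j<k}\sqrt{z_jz_k}.
\]

\begin{lemma}\label{lem sep}
There is $p\in(1,2)$ such that, for $Z$ started from $(0,0)$ and all $t\le T$,
\[
\E^0\sqrt{Z_j(t)}\le C\sqrt\eps,\qquad \E^0G(Z(t))^p\le C\eps^p,\qquad \E^0\sup_{s\le T}G(Z(s))^p\le C\eps^{p-1}.
\]
\end{lemma}
\begin{proof}
Extend $W^0$ to a two-sided Brownian motion. Fix $t$ and let $\widehat W(x):=(W^0(t)-W^0(t-\eps x))/\sigma$. For integers $i\ge0$ put
\[
\xi_{j,i}:=e^{\omega_j\widehat W(i)-I_ji},\qquad
\Omega_i:=\exp\Big\{C\max_{i\le x\le i+1}|\widehat W(x)-\widehat W(i)|\Big\}.
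\]
The moments of $\Omega_i$ are finite and do not depend on $i$. From the definition of $Z_j$,
\[
\sup_{(t-\eps)^+\le s\le t}Z_j(s)\le C\eps\sum_{i\ge0}\Omega_0\Omega_i\,\xi_{j,i}.
\]
For $0<r<1$ we have $\E^0\xi_{j,i}^r=e^{-r(1-r)I_ji}$. For $j\ne k$ and $i\le i'$,
\[
\E^0(\xi_{j,i}\xi_{k,i'})^r=\exp\Big\{\frac i2\big[r^2(\omega_j+\omega_k)^2-r(\omega_j^2+\omega_k^2)\big]-r(1-r)I_k(i'-i)\Big\}.
\]
At $r=1/2$ the square bracket equals $-(\omega_j-\omega_k)^2/4<0$. Hence there is $r\in(1/2,1)$ for which all these expectations are at most $e^{-ci'}$. Choose $1<p<2r$. H\"older's inequality and the subadditivity of $y^{1/2}$ and $y^{p/2}$ give the first bound, and also
\[
\E^0\sup_{(t-\eps)^+\le s\le t}\big(Z_j(s)Z_k(s)\big)^{p/2}\le C\eps^p .
\]
This proves the second bound. Covering $[0,T]$ by $O(1/\eps)$ such intervals proves the third.
\end{proof}

Fix this $p$. Since $z_j\wedge z_k\le(z_jz_k)^{p/2}(z_j\vee z_k)^{1-p}$, we have for $0<\eta\le1$ and $k\ne j$
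\begin{equation}\label{elem}
z_j\ge\eta\quad\Longrightarrow\quad z_j\wedge z_k\le\eta^{-1}G(z)^p\quad\text{and}\quad 1\wedge z_k\le\eta^{-2}G(z)^p .
\end{equation}
It follows that
\begin{equation}\label{additive}
\Big|h_0(z)-\sum_{j\in J}(z_j-1)^+\Big|\le CG(z)^p .
\end{equation}
Indeed, both terms on the left vanish if all coordinates are at most $1/m$. Otherwise we apply (\ref{elem}) to the largest coordinate, noting that the two terms are Lipschitz and agree on each axis.

\begin{proposition}\label{prop unlimited}
We have $\overline V-V_\infty=\sigma^2\big(K(0)\ell+D_\infty+o(1)\big)$, where, with $\gamma_{\rm E}$ denoting Euler's constant,
\[
D_\infty:=\sum_{j\in J}\int_0^Tq_j\Big(\log\frac w{q_j}+1-\gamma_{\rm E}\Big)dt .
\]
\end{proposition}
\begin{proof}
By (\ref{additive}), $r_0\wedge r_1=S-h_0=\sum_{j\in J}(z_j\wedge1)+O(G^p)$. The error term contributes $O(\eps^p)$ by Lemma \ref{lem sep}. With $\widehat W$ as in that lemma, let
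\[
\zeta:=\frac{\eps f_j(t)}{w(t)}\int_0^\infty e^{\omega_j\widehat W(x)-I_jx}\,dx .
\]
By the identity of \cite{Duf} Dufresne (1990), the integral has the law of $1/(I_j\mathbf e)$, where $\mathbf e$ is a standard exponential variable. Since $\E[(y/\mathbf e)\wedge1]=y(\log(1/y)+1-\gamma_{\rm E})+O(y^2)$ as $y\downarrow0$,
\[
w\,\E^0[\zeta\wedge1]=\eps q_j\big(\ell+\log(w/q_j)+1-\gamma_{\rm E}\big)+O(\eps^2).
\]
Always $Z_j(t)\le C\zeta$, so the times $t\le\sigma$ contribute $O(\sigma\eps\ell)$. For $t\ge\sigma$, the parts of $Z_j(t)$ and $\zeta$ coming from $x\le1/\sigma$ agree up to a factor $1+O(\sigma)$. The square roots of the remaining parts have expectation $O(e^{-c/\sigma})$, by the estimates in the proof of Lemma \ref{lem sep}. Hence $\E^0[Z_j(t)\wedge1]=\E^0[\zeta\wedge1]+O(\sigma\eps\ell)$. Integrate over $t$ and use Lemma \ref{lem measure}.
\end{proof}

\subsection{The last alarm}\label{subsec last}

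Suppose that at $(t_0,z)$ the alarm is off and can be raised only once more. The remaining strategies have the form $\alpha=\one_{[\tau,\tau')}$ with stopping times $t_0\le\tau\le\tau'\le T$, and we call them \emph{final}. If $\mu_0>0$, the alarm is the last sale, so we require $\tau'=T$. If $\mu_0<0$, it is the last purchase, and $\tau'$ is free.

The next proof follows the change-of-measure approach of sequential detection and identification, as in \cite{DPY,DY}. We need an explicit error term and control of the initial state.

\begin{proposition}\label{prop last}
There is a constant $C_0$ with the following properties, for all $t_0\le T$.\\
(i) From every $(t_0,z)$, the final strategy (\ref{final rule}) below has cost at most
\[
K_1(t_0)\ell+C_0\sqrt\ell+C_0\ell\,(|z|+|z|^p).
\]
(ii) If $|z|\le\ell^2$, every final strategy has cost at least $K_1(t_0)\ell-C_0\sqrt\ell$.
\end{proposition}
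\begin{proof}
\emph{Step 1: growth after a change.} Under $\Prob^{j,s}$ the process
\[
\beta(x):=(W^0(s+\eps x)-W^0(s))/\sigma-\omega_jx
\]
is a Brownian motion, which we extend to all $x\ge0$. For $s+\eps x\le T$, the variable $Z_k(s+\eps x)$ lies between two constant multiples of
\begin{equation}\label{repr}
Z_k(s)e^{\omega_k\beta(x)+(I_j-I_{jk})x}+\eps\int_0^xe^{\omega_k(\beta(x)-\beta(y))+(I_j-I_{jk})(x-y)}\,dy .
\end{equation}
Put $R(x):=\log(2+x)+\max_{y\le x}|\beta(y)|$ and $H(s):=\log(1+|Z(s)|/\eps)$. Then, for all $k$, including $k=j$,
\begin{equation}\label{growth}
-CR(x)\le\log Z_k(s+\eps x)+\ell-(I_j-I_{jk})^+x\le CR(x)+H(s).
\end{equation}
The upper bound holds for $x\ge0$. The lower bound holds for $x\ge1$, and is obtained by keeping only $y\in[0,1]$ or $y\in[x-1,x]$ in (\ref{repr}).

We have $\Prob^{j,s}(R(x)\ge y)\le Ce^{-cy/\sqrt{1+x}}$. Therefore, for a fixed constant $C'$ and all $\bar x\ge0$,
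\begin{equation}\label{fluct}
\E^{j,s}R(\bar x)+\int_0^\infty\Prob^{j,s}\big(|x-\bar x|\le C'R(x)\big)\,dx\le C\sqrt{1+\bar x}.
\end{equation}
Lemma \ref{lem sep} gives $\E^0\sqrt{Z_k(s)}\le C\sqrt\eps+C\sqrt{z_k}\,e^{-c(s-t_0)/\eps}$. As $\log(1+y)\le2\sqrt y$,
\begin{equation}\label{H}
\int_{t_0}^T\E^0H(s)\,ds\le C\big(1+\sqrt{\eps|z|}\big).
\end{equation}
For $j\in J$ write $\underline x_j:=\ell/I_j$ and $\overline x_j:=(1+\gamma_j)\ell/I_j$, so that
\begin{equation}\label{main term}
\sum_{j\in J}(\overline x_j-\underline x_j)\int_{t_0}^Tf_j(s)\,ds=K_1(t_0)\ell .
\end{equation}

\emph{Step 2: the cost before the alarm.} Let $\Gamma:=1/\eps$ if $\mu_0>0$, and $\Gamma:=\ell$ if $\mu_0<0$. Define
\begin{equation}\label{final rule}
\begin{aligned}
\tau&:=T\wedge\inf\{t\ge t_0:S(t)\ge\eps^{-1}\vee\Gamma S'(t)\},\\
\tau'&:=T\wedge\inf\{t\ge\tau:S'(t)\ge S(t)/\eps\}\quad\text{if }\mu_0<0 .
\end{aligned}
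\end{equation}
We have $h_0(z)\le\sum_{j\in J}z_j\one_{\{z_j\ge1/m\}}$. By (\ref{bias}), the cost before $\tau$ is at most
\begin{equation}\label{before}
\sum_{j\in J}\int F_j(ds)\ \E^{j,s}\int_0^{(T-s)/\eps}e^{\mu_j\eps x}\,\one_{\{s+\eps x<\tau,\ Z_j(s+\eps x)\ge1/m\}}\,dx .
\end{equation}
Before $\tau$, either $Z_j<1/\eps$, or $Z_j<m\Gamma Z_k$ for some $k\in J'$. For $x\ge1$, (\ref{growth}) turns these alternatives into
\[
I_jx\le2\ell+CR(x)\qquad\text{or}\qquad(I_j\wedge I_{jk})x\le\log\Gamma+CR(x)+H(s).
\]
In both cases $x\le\overline x_j+C(R(x)+H(s))$, and this is trivially true for $x<1$. Also, $Z_j\ge1/m$ forces $x\ge\underline x_j-C(R(x)+H(s))$.

The weight $e^{\mu_j\eps x}$ is at most $1+C\eps\ell$ on $[\underline x_j,\overline x_j]$ and at most $C$ elsewhere. So (\ref{fluct}) bounds the expectation in (\ref{before}) by $\overline x_j-\underline x_j+C\sqrt\ell+C\E^0H(s)$. Now use (\ref{H}), (\ref{main term}) and $H(t_0)\le\ell+\log(1+|z|)$. The cost before $\tau$ obeys a bound of the form stated in (i). Dropping the restriction $Z_j\ge1/m$, the same calculation shows that the regret before $\tau$ is at most $C\ell(1+|z|^p)$.

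\emph{Step 3: the regret after the alarm.} We show that this is at most $C(1+|z|)$. On $\{\tau<T\}$ we have $1\le\eps S(\tau)$, so $\Prob^0(\tau<T)\le C\eps(1+|z|)$. If $\mu_0>0$, then by (\ref{mean}) the regret after $\tau$ is at most
\[
C\eps^{-1}\E^0[1+S'(\tau);\,\tau<T]\le C\E^0S(\tau)\le C(1+|z|).
\]

Let $\mu_0<0$. The regret after $\tau'$ is at most $C\eps^{-1}\E^0[1+S(\tau');\,\tau'<T]$. This is at most $C(1+|z|)$, because $S(\tau')\le\eps S'(\tau')$ when $\tau'<T$.

For the interval $[\tau,\tau')$, restart the process at $\tau<T$. Fix $k\in J'$ and put $y:=Z_k(\tau)/S(\tau)\le1/\ell$. By (\ref{bias}), the conditional expectation of $\int_\tau^{\tau'}wZ_k\,dt$ is at most $C+CZ_k(\tau)\E^{k,\tau}[\tau'-\tau]$. Suppose $y>0$. Since $S(\tau)\ge1$, formula (\ref{repr}) under $\Prob^{k,\tau}$ gives
\[
\log\frac{Z_k}{S}(\tau+\eps x)\ge\log y+cx-CR(x).
\]
The left side is less than $\ell$ before $\tau'$. Hence (\ref{fluct}) yields
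\[
Z_k(\tau)\,\E^{k,\tau}[\tau'-\tau]\le C\eps S(\tau)\,y\big(\ell+\log(1/y)\big)\le C\eps S(\tau).
\]
So the regret on $[\tau,\tau')$ is at most $C\E^0S(\tau)\le C(1+|z|)$.

Since cost never exceeds regret, (i) is proved. Since $r_0\wedge r_1\le r_\alpha$, we have also shown that
\begin{equation}\label{myopic}
\eps^{-1}\E^0\int_{t_0}^Tw\,(r_0\wedge r_1)(Z)\,dt\le C\ell(1+|z|^p).
\end{equation}

\emph{Step 4: the lower bound.} Let $|z|\le\ell^2$ and consider any final strategy. We may assume that $t_0\le T-2/\ell$ and that the cost is at most $K_1(0)\ell$, since otherwise (ii) is immediate. By (\ref{myopic}), the regret is then at most $C\ell^5$.

Put $T_1:=T-1/\ell$. Let $S^*:=S'$ if $\mu_0>0$, and $S^*:=0$ if $\mu_0<0$. On $\{\tau\le T_1\}$, the conditional regret after $\tau$ is at least $c\eps^{-1}\ell^{-2}(1+S^*(\tau))$. For $\mu_0>0$ this is immediate from (\ref{mean}). For $\mu_0<0$ it follows from (\ref{mean}) and the inequality $(\tau'-\tau)+(T-\tau')^2\ge c\ell^{-2}$. Consequently
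\begin{equation}\label{false}
\E^0[1+S^*(\tau);\,\tau\le T_1]\le C\eps\ell^7 .
\end{equation}
For $j\in J$ let
\[
E_j:=\{\tau\le T_1,\ Z_j(\tau)\le\eps^{-1}\ell^{-8}(1+S^*(\tau))\}.
\]
By (\ref{false}), $\E^0[Z_j(\tau);E_j]\le C/\ell$, and $\Prob^{j,s}(\tau<s)=\Prob^0(\tau<s)\le C\eps\ell^7$ for $s\le T_1$. Thus (\ref{bias}) gives
\begin{equation}\label{bad}
\int_{t_0}^{T_1}\Prob^{j,s}\big(E_j\cup\{\tau<s\}\big)\,ds\le C/\ell .
\end{equation}

Fix $s\le T-2/\ell$, so that $s+\eps\overline x_j\le T_1$, and put $Q:=R(\overline x_j)+H(s)+\log\ell$. We claim that
\begin{equation}\label{ratio}
\log\frac{Z_j}{1+S^*}(s+\eps x)\le\ell-c(\overline x_j-x)+CQ,\qquad0\le x\le\overline x_j .
\end{equation}
If $\gamma_j=1$, this follows from the upper bound for $Z_j$ in (\ref{growth}). If $\gamma_j>1$, then $\mu_0>0$ and $\overline x_j=\ell/I_{jk}$ for some $k\in J'$ with $I_{jk}<I_j$. The left side of (\ref{ratio}) is then at most $I_{jk}x+CQ$. To see this, apply (\ref{growth}) to $Z_j/Z_k$ when $x\ge1$, and to $Z_j$ when $x<1$. This proves the claim.

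Outside $E_j\cup\{\tau<s\}$, inequality (\ref{ratio}) forces $\tau\ge s+\eps(\overline x_j-CQ)$. On the other hand, (\ref{growth}) shows that $Z_j\ge\ell(1+S')$ at the times $s+\eps x$ with $\underline x_j+CQ\le x\le\overline x_j$. Finally,
\[
h_0(z)\ge(1-1/\ell)\sum_{j\in J}z_j\one_{\{z_j\ge\ell(1+S')\}} .
\]
By (\ref{bias}), the cost before $\tau$ is therefore at least
\[
\Big(1-\frac C\ell\Big)\sum_{j\in J}\int_{t_0}^{T-2/\ell}f_j(s)\Big[\overline x_j-\underline x_j-C\E^{j,s}Q-C\ell\,\Prob^{j,s}\big(E_j\cup\{\tau<s\}\big)\Big]ds .
\]
Now (\ref{fluct}), (\ref{H}), (\ref{main term}) and (\ref{bad}) give (ii).
\end{proof}

\subsection{The earlier alarms}\label{subsec earlier}

Each earlier switch will act through one function $\psi$, defined by $\psi(d)=d$ for $d\le0$ and
\begin{equation}\label{psi}
\psi(e^x-1-x)=e^{-x}-1+x,\qquad x\ge0 .
\end{equation}
Differentiation gives $\psi'(e^x-1-x)=e^{-x}$. So $\psi$ is increasing, concave, continuously differentiable and $1$-Lipschitz. For $d>0$,
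\begin{equation}\label{psi bounds}
\frac1{2(1+d)}\le\psi'(d)\le\frac1{1+d},\qquad0<\psi(d)\le\log(1+d).
\end{equation}
Moreover,
\begin{equation}\label{psi asymp}
\psi(d)=\log d-1+o(1)\ \ (d\to\infty),\qquad\psi(d)=d-\tfrac13(2d)^{3/2}+O(d^2)\ \ (d\downarrow0).
\end{equation}

Given continuous functions $b=(b_j)_{j\in J}$ on $[0,T]$, let $a=\A b$ be the solution of the scalar equation
\begin{equation}\label{ode}
-a'=\sum_{j\in J}q_j\,\psi\Big(\frac{b_j-a}{\kappa_j}\Big),\qquad a(T)=0,
\end{equation}
and put
\begin{equation}\label{B}
(\B b)_j:=a+\kappa_j\,(\psi\circ\psi)\Big(\frac{b_j-a}{\kappa_j}\Big).
\end{equation}
A \emph{seed} is a nonnegative, nonincreasing Lipschitz function $\phi$ on $[0,T]$. Its \emph{orbit} starts from $a_1=b_{1,j}=\phi$ and $d_{1,j}=v_{1,j}=0$, and continues for $n\ge2$ by
\begin{equation}\label{orbit}
a_n:=\A b_{n-1},\qquad b_n:=\B b_{n-1},\qquad d_{n,j}:=\frac{b_{n-1,j}-a_n}{\kappa_j},\qquad v_{n,j}:=\psi(d_{n,j}).
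\end{equation}
Thus $b_{n,j}=a_n+\kappa_j\psi(v_{n,j})$ for $n\ge1$, and $-a_n'=\sum_jq_jv_{n,j}$ for $n\ge2$. We shall mainly use the three seeds
\begin{equation}\label{seeds}
\phi^-:=\big(K_1\ell-C_0\sqrt\ell\big)^+\ \le\ K_1\ell\ \le\ \phi^+:=K_1\ell+2C_0\sqrt\ell .
\end{equation}
The orbits of $\phi^\pm$ carry the superscript $\pm$ when we need to distinguish them.

\begin{lemma}\label{lem orbit}
The maps $\A$ and $\B$ preserve order. Along every orbit,
\[
0\le a_{n+1}\le a_n\le b_{n,j},\qquad b_{n+1,j}\le b_{n,j},\qquad d_{n,j}\ge0 .
\]
For the seeds (\ref{seeds}), the functions $a_n,d_{n,j},v_{n,j}$ are bounded by $C\ell$ and have Lipschitz constants at most $Cn\ell$.
\end{lemma}
\begin{proof}
Comparison for (\ref{ode}) shows that $\A$ preserves order. Let $\chi=\psi\circ\psi$. Since $0\le\chi'\le1$, the right side of (\ref{B}) is nondecreasing in both $a$ and $b_j$, so $\B$ preserves order too. Both maps send $0$ to $0$, and $\B b\le b$ because $\chi(d)\le d$. A seed $\phi$ is a supersolution of (\ref{ode}) with $b_j=\phi$, so $a_2\le a_1$. Hence $(a_n)$ and $(b_n)$ are nonnegative and nonincreasing in $n$. If $d_{n,j}\ge0$, then $b_{n,j}\ge a_n\ge a_{n+1}$, so $d_{n+1,j}\ge0$.

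For the seeds (\ref{seeds}) this gives the bound $C\ell$, and then $|a_n'|\le C\ell$. Differentiating (\ref{B}) gives $|b_{n+1,j}'|\le|b_{n,j}'|+C\ell$ almost everywhere. The Lipschitz bounds follow.
\end{proof}

We next build approximate value functions. On one axis they come from the usual envelope construction for one-dimensional stopping and switching; see \cite{DK} Dayanik and Karatzas (2003) and \cite{BE} Bayraktar and Egami (2010). We check directly the properties that we use. Let
\[
g(y):=(y+1)\log y-2(y-1),
\]
so that $g'(y)=\log y+1/y-1$, $yg'(y)-g(y)=y-1-\log y$ and $y^2g''(y)=y-1$. For $y,d,v\ge0$ define
\begin{align*}
u_0(y;d)&:=\begin{cases}\psi(d)y-g(y\vee1),&y\le1/\psi'(d),\\ d,&y\ge1/\psi'(d),\end{cases}\\
u_1(y;v)&:=\begin{cases}vy,&y\le\psi'(v),\\ \psi(v)+g(y\wedge1),&y\ge\psi'(v).\end{cases}
\end{align*}
By (\ref{psi}), values and first derivatives match at the thresholds. Both functions vanish at $y=0$ and are nondecreasing and concave in $y$. Away from the thresholds,
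\begin{equation}\label{u deriv}
\begin{aligned}
y^2\partial_y^2u_0&=-(y-1)^+\one_{\{y<1/\psi'(d)\}},&\qquad\partial_du_0&=(y\psi'(d))\wedge1,\\
y^2\partial_y^2u_1&=-(1-y)^+\one_{\{y>\psi'(v)\}},&\partial_vu_1&=y\wedge\psi'(v).
\end{aligned}
\end{equation}

Say that the investor is in \emph{mode} $(\alpha,i)$ if the alarm indicator is $\alpha$ and the alarm can be raised $i$ more times. A strategy with $n$ round trips passes through the modes
\[
(1,n)\to(0,n)\to(1,n-1)\to(0,n-1)\to\dots\to(1,1)\to(0,1),
\]
and then follows a final strategy. It starts in $(1,n)$ if $\mu_0>0$, and in $(0,n)$ if $\mu_0<0$. Given an orbit, we attach to the modes the functions
\begin{equation}
\begin{aligned}
\Phi_{0,i}(t,z)&:=a_i(t)+\sum_{j\in J}\kappa_j(t)\,u_0(z_j;d_{i,j}(t)),\\
\Phi_{1,i}(t,z)&:=a_i(t)+\sum_{j\in J}\kappa_j(t)\,u_1(z_j;v_{i,j}(t)).
\end{aligned}
\end{equation}

The \emph{threshold strategy} uses the orbit of $\phi^+$, except that $v_{1,j}$ is replaced by $C_1\ell$. Here $C_1$ is a constant with $C_1\kappa_j\ge3C_0$ on $[0,T]$ for all $j\in J$. The strategy enters mode $(0,n)$ at time $0$ and proceeds as follows.
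\begin{itemize}
\item In mode $(0,i)$ with $i\ge2$, raise the alarm as soon as some $j\in J$ satisfies
$Z_j\ge(1/\psi'(d_{i,j}))\vee\max_{k\ne j}Z_k$. Remember the least such $j$.
\item In mode $(1,i)$, cancel the alarm as soon as $Z_j\le\psi'(v_{i,j})\vee\max_{k\ne j}Z_k$.
\item In mode $(0,1)$, follow (\ref{final rule}).
\end{itemize}
Any stopping times not used before $T$ are set equal to $T$.

\begin{proposition}\label{prop sandwich}
For $1\le n\le\ell$,
\[
a_n^-(0)-C/\ell\le\Delta_n\le a_n^+(0)+C/\ell .
\]
The right side also bounds the cost of the threshold strategy.
\end{proposition}
\begin{proof}
In this proof $M$ denotes a quantity of the form $C\ell^C$, which may change from line to line and is uniform in $i\le n\le\ell$. By (\ref{psi bounds}) and Lemma \ref{lem orbit}, all thresholds lie in $[1/M,M]$.

\emph{Step 1: drifts and errors.} Let $\mathcal L$ be the space-time generator of (\ref{sde}). The functions $\Phi_{\alpha,i}$ have no mixed derivatives in $z$, and $I_j\kappa_j=w$. For $i\ge2$, (\ref{u deriv}) gives
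\begin{equation}\label{drift}
\begin{aligned}
\mathcal L\Phi_{0,i}&=-\frac w\eps\sum_{j\in J}(z_j-1)^+\one_{\{z_j<1/\psi'(d_{i,j})\}}+O(M\sqrt S),\\
\mathcal L\Phi_{1,i}&=-\frac w\eps\sum_{j\in J}(1-z_j)^+\one_{\{z_j>\psi'(v_{i,j})\}}+O(M\sqrt S).
\end{aligned}
\end{equation}
To check the remainders, note that at $z=0$ the lower-order terms add up to $a_i'+\sum_jq_jv_{i,j}=0$. What is left consists of bounded multiples of $u$, its time derivative, $y\partial_yu$ and $\partial_yu(y)-\partial_yu(0)$, evaluated at $y=z_j$, where $u$ is $u_0$ or $u_1$. Each of these is $O(M(y\wedge1))$. This follows from (\ref{u deriv}), Lemma \ref{lem orbit}, concavity, and the linearity of $u$ on $[0,1/M]$.

It\^o's formula applies to these functions, by mollification in $y$. Indeed, they are $C^1$ in $y$ and in the Lipschitz parameters, and their second derivatives are bounded and continuous off the thresholds. The process $Z_j$ spends zero time on a threshold curve, because $Z_j(t)$ has no atoms for $t>0$: given the bridge of $W^0$ on $[0,t]$, it is strictly monotone in $W^0(t)$. The stochastic integrals have bounded integrands.

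Put $e(z):=M(\sqrt S+\eps^{-1}G(z)^p)$. We shall incur a running error $e$, and an error $M(G+G^p)$ at each switch. By Lemma \ref{lem sep},
\begin{equation}\label{errors}
\E^0\int_0^Te(Z(t))\,dt+2nM\,\E^0\sup_{t\le T}(G+G^p)(Z(t))\le C\eps^c .
\end{equation}
Write $z^{(j)}$ for the vector obtained from $z$ by setting every coordinate except $z_j$ to zero. If $z_j$ is the largest coordinate with index in $J$, then $\sum_{k\in J\setminus\{j\}}z_k\le G(z)$, and so
\begin{equation}\label{axis}
0\le\Phi_{\alpha,i}(t,z)-\Phi_{\alpha,i}(t,z^{(j)})\le MG(z).
\end{equation}

\emph{Step 2: the lower bound.} Use the orbit of $\phi^-$, for which $\Phi_{0,1}=\Phi_{1,1}=\phi^-$. In every mode before $(0,1)$ we claim that
\begin{equation}\label{sub}
\mathcal L\Phi_{\alpha,i}+\eps^{-1}wh_\alpha\ge-e .
\end{equation}
For $\alpha=0$ this follows from (\ref{drift}) and (\ref{additive}). For $\alpha=1$ and $i\ge2$, it is clear if the sum in (\ref{drift}) vanishes. Otherwise $z_j\ge1/M$ for some $j\in J$, and by (\ref{elem}) that sum is at most
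\[
(1-z_j)^++M\sum_{k\ne j}(z_k\wedge1)\le h_1+M\sum_{k\ne j}(z_k\wedge1)\le h_1+MG^p .
\]
In mode $(1,1)$ we have $|\mathcal L\Phi_{1,1}|\le C\ell$. Then (\ref{sub}) holds because $h_1\ge1/2$ or $S\ge1/2$.

At the switches we have
\begin{equation}\label{obstacle}
\Phi_{1,i}\le\Phi_{0,i}\quad(i\ge1),\qquad\Phi_{0,i}\le\Phi_{1,i-1}+MG\quad(i\ge2).
\end{equation}
For the first inequality, let $v=\psi(d)$. Then $u_1(y;v)\le vy=u_0(y;d)$ for $y\le1$, and $u_1(y;v)=\psi(v)\le v\le u_0(y;d)$ for $y\ge1$. For the second, by (\ref{axis}) it is enough to show $\Phi_{0,i}\le\Phi_{1,i-1}$ on the $j$-th axis, $j\in J$. For $z_j\ge1$ we have there
\[
\Phi_{0,i}\le a_i+\kappa_jd_{i,j}=b_{i-1,j}=\Phi_{1,i-1}.
\]
On $0\le z_j\le1$ the function $\Phi_{0,i}$ is affine and $\Phi_{1,i-1}$ is concave. The inequality holds at both endpoints, since $a_i\le a_{i-1}$, and hence throughout.

Take any strategy with $n$ round trips, and let $\vartheta\le T$ be the time at which it enters mode $(0,1)$. Apply It\^o's formula between switches, and use (\ref{errors}), (\ref{sub}) and (\ref{obstacle}). The cost before $\vartheta$ is at least
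\[
a_n^-(0)-\E^0\phi^-(\vartheta)-C\eps^c .
\]
By the strong Markov property and Proposition \ref{prop last}(ii), the conditional cost after $\vartheta$ is at least $\phi^-(\vartheta)$ on $\{|Z(\vartheta)|\le\ell^2\}$. The complement has probability at most $C\ell^{-2}$ by (\ref{mean}), and $\phi^-\le C\ell$. This proves the lower bound.

\emph{Step 3: the upper bound.} For $n=1$ use Proposition \ref{prop last}(i). Let $n\ge2$ and use the orbit of $\phi^+$, but redefine
\begin{align*}
\Phi_{1,1}&:=K_1\ell+C_0\sqrt\ell+\sum_{j\in J}\kappa_ju_1(z_j;C_1\ell),\\
\Phi_{0,1}&:=K_1\ell+C_0\sqrt\ell+C_0\ell(|z|+|z|^p).
\end{align*}
Then $\Phi_{1,1}\le\phi^+$, because $u_1(\cdot\,;C_1\ell)\le\psi(C_1\ell)=O(\log\ell)$. Also $\Phi_{1,1}$ satisfies (\ref{axis}), and satisfies (\ref{drift}) with an extra term $O(M)$.

Follow the threshold strategy. While it waits in mode $(0,i)$ with $i\ge2$, any coordinate $z_j\ge1/\psi'(d_{i,j})\ge1$ is exceeded by another coordinate, so $z_j\le G^p$ by (\ref{elem}). While it waits in mode $(1,i)$, the remembered coordinate is the largest and exceeds $\psi'(v_{i,j})\ge1/M$. Hence $h_1\le(1-z_j)^++MG^p$ and $S\ge1/M$. With (\ref{additive}) and (\ref{drift}), these facts give
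\[
\mathcal L\Phi_{\alpha,i}+\eps^{-1}wh_\alpha\le e
\]
along the strategy, until it reaches mode $(0,1)$.

It remains to show that the current function $\Phi$ increases by at most $M(G+G^p)$ at each switch before $T$. When an alarm with label $j$ is raised, $z_j$ is the largest coordinate, and
\[
\Phi_{1,i-1}(t,z^{(j)})\le b_{i-1,j}(t)=\Phi_{0,i}(t,z^{(j)}).
\]
So (\ref{axis}) gives the bound. When the alarm is cancelled, continuity of paths gives $z_j=\psi'(v_{i,j})\vee\max_{k\ne j}z_k$. There are two cases.

Suppose first that $z_j=\psi'(v_{i,j})\le1$. For $i\ge2$, the functions $\Phi_{0,i}$ and $\Phi_{1,i}$ agree at $z^{(j)}$, and (\ref{axis}) applies. For $i=1$ we have $|z|\le z_j+G$, so $|z|+|z|^p\le3z_j+G+2G^p$. The bound follows since $\kappa_ju_1(z_j;C_1\ell)\ge3C_0\ell z_j$.

Suppose next that $z_j=z_k$ for some $k\ne j$. Then $G\ge z_j\ge1/M$ and $|z|\le2G$. For $i\ge2$ the bound follows because $\Phi_{0,i}\le C\ell\le MG$. For $i=1$ it follows from the formulas for $\Phi_{0,1}$ and $\Phi_{1,1}$.

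Apply It\^o's formula up to the earlier of $T$ and the entry into mode $(0,1)$. At that time the remaining cost is at most the current value of $\Phi$, by Proposition \ref{prop last}(i) and because every $\Phi_{\alpha,i}$ is nonnegative. By (\ref{errors}), the total cost is at most $a_n^+(0)+C\eps^c$.
\end{proof}

\section{The value of a trading budget}\label{sec asymp}

What remains is deterministic. Section \ref{subsec fixed} treats a fixed number of round trips, and Section \ref{subsec all} lets that number depend on $\sigma$.

\subsection{A fixed number of round trips}\label{subsec fixed}

For $n\ge2$ define
\begin{equation}\label{Dn}
D_n:=\sum_{j\in J}\int_0^Tq_j(t)\Big(\log\frac{K_{n-1}(t)}{\kappa_j(t)}-1\Big)dt .
\end{equation}
This constant is the same for all $n\ge3$.

\begin{lemma}\label{lem fixed}
Fix $n\ge2$. For each of the three seeds (\ref{seeds}), as $\sigma\to0$,
\[
\kappa_jd_{n,j}=K_{n-1}\ell_{n-1}+O\big(\ell_{n-1}^{1/2}\big)\ \text{ uniformly on }[0,T],\qquad a_n(0)=K(0)\ell_n+D_n+o(1).
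\]
\end{lemma}
\begin{proof}
Assume inductively that $b_{n-1,j}=K_{n-1}\ell_{n-1}+O(\ell_{n-1}^{1/2})$ uniformly, which is true for $n=2$. Then $v_{n,j}$ and $a_n$ are $O(\ell_n)$ by (\ref{psi bounds}). This gives the estimate for $d_{n,j}$. By (\ref{psi asymp}), uniformly for $t\le T-\ell_{n-1}^{-1/4}$,
\[
v_{n,j}=\ell_n+\log(K_{n-1}/\kappa_j)-1+o(1).
\]
On the rest of $[0,T]$, both $v_{n,j}$ and $\ell_n+|\log(K_{n-1}/\kappa_j)|+1$ have integral $O(\ell_{n-1}^{-1/4}\ell_n)=o(1)$. Hence, uniformly in $t$,
\[
a_n(t)=K(t)\ell_n+\sum_{j\in J}\int_t^Tq_j\big(\log(K_{n-1}/\kappa_j)-1\big)ds+o(1).
\]
Finally $b_{n,j}=a_n+\kappa_j\psi(v_{n,j})=K\ell_n+O(\log\ell_n)$, which continues the induction.
\end{proof}

Proposition \ref{prop sandwich} and Lemma \ref{lem fixed} together prove our first theorem.

\begin{theorem}\label{thm fixed}
Under Assumption \ref{assump}, as $\sigma\to0$ with the other parameters fixed,
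\[
V_\infty-V_1=\sigma^2\big(K_1(0)\,\ell+O(\sqrt\ell)\big),
\]
and for every fixed $n\ge2$,
\[
V_\infty-V_n=\sigma^2\big(K(0)\,\ell_n+D_n+o(1)\big).
\]
Here $\ell_n$ is the $n$-fold iterated logarithm of $1/\sigma^2$, $D_n$ is given by (\ref{Dn}), and
\[
K(0)=2x_0\lambda\sum_{j\in J}\frac{p_j|\mu_j|}{(\mu_j-\mu_0)^2}\int_0^Te^{(\mu_0-\lambda)t}\,dt .
\]
\end{theorem}

\subsection{An arbitrary number of round trips}\label{subsec all}

From now on $a_n,b_n$ denote the orbit of the seed $K_1\ell$, unless stated otherwise. Put $n_\sigma:=\log^*(1/\sigma)$. For each fixed $y\ge1$, the last index $n$ with $\ell_n\ge y$ is $n_\sigma+O(1)$. The orbit has two phases. It first descends to order one in about $n_\sigma$ steps.

\begin{lemma}\label{lem descent}
(i) There is an integer $C_2$ such that $b_{n,j}\le C_2$ on $[0,T]$ whenever $n\ge n_\sigma+C_2$.\\
(ii) For every $y>0$ and $T'\in(0,T)$ there is an integer $C_3=C_3(y,T')$ such that $a_n\ge y$ on $[0,T']$ whenever $n\le n_\sigma-C_3$.
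\end{lemma}
\begin{proof}
(i) Let $x_n:=\max_j\|b_{n,j}\|_\infty$. By (\ref{psi bounds}), $x_{n+1}\le C'\log(1+x_n)$ for a constant $C'$. Choose $C''\ge1\vee K_1(0)$ with $C'(1+\log(2C''))\le C''$. Induction gives $x_n\le C''\ell_n$ as long as $\ell_n\ge1$. At the last such index $\ell_n<e$, and $x_n$ is nonincreasing afterwards.

(ii) Let $y_*$ be large, and consider the indices $n$ with $\ell_n\ge y_*$. Put $t_n:=T-\sum_{i\le n}\ell_i^{-1/2}$. Since $\ell_i=e^{\ell_{i+1}}\ge4\ell_{i+1}$ for $i<n$, we have $t_n\ge T-2y_*^{-1/2}\ge T'$. We show that $a_n(t_n)\ge\ell_n^{1/3}$. As $a_n$ is nonincreasing in $t$, this suffices once $y_*\ge y^3$.

For $n=1$ we have $a_1(t_1)\ge c\ell^{1/2}\ge\ell^{1/3}$. Suppose the claim holds for $n$, so that $b_{n,j}\ge\ell_n^{1/3}$ on $[0,t_n]$. Either $a_{n+1}(t_{n+1})\ge\ell_n^{1/3}/2$, or $d_{n+1,j}\ge c\ell_n^{1/3}$ on $[t_{n+1},t_n]$. In the second case (\ref{ode}) and (\ref{psi asymp}) give $a_{n+1}(t_{n+1})\ge c\ell_{n+1}^{1/2}$. Both bounds exceed $\ell_{n+1}^{1/3}$ when $\ell_{n+1}\ge y_*$.
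\end{proof}

In the second phase the orbit decays like an inverse square. This exponent corresponds to the familiar $2/3$ power law for small transaction costs; see \cite{Rog} Rogers (2004). To describe the constant, let $\eta(y)$, for $y\ge0$, be the unique root $\eta\ge9/8$ of
\[
\tfrac13(2\eta)^{3/2}-\eta=y .
\]
The function $\eta$ is Lipschitz. Let $a_*$ solve
\begin{equation}\label{astar}
-a_*'=\sum_{j\in J}q_j\,\eta(a_*/\kappa_j),\qquad a_*(T)=0 .
\end{equation}
Then $a_*(0)>0$. None of $a_*$, $\A$ and $\B$ depends on $\sigma$.

\begin{lemma}\label{lem tail}
For every constant seed $y>0$, we have $k^2(\A\B^ky)(0)\to a_*(0)$ as $k\to\infty$.
\end{lemma}
\begin{proof}
Put $\eta_j:=\eta(a_*/\kappa_j)$ and
\[
b_{*,j}:=a_*+\kappa_j\eta_j=\tfrac13\kappa_j(2\eta_j)^{3/2}\ge c .
\]
Let $x>0$ be small and $b=xb_*$. By (\ref{psi asymp}), $xa_*$ solves (\ref{ode}) up to an error $O(x^{3/2})$. Gronwall's inequality gives
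\begin{equation}\label{A small}
\A(xb_*)=xa_*+O(x^{3/2}).
\end{equation}
The argument of $\psi\circ\psi$ in (\ref{B}) is therefore $d_j=x\eta_j+O(x^{3/2})$. Since $d-\psi(\psi(d))=\frac23(2d)^{3/2}+O(d^2)$,
\begin{equation}\label{B small}
(\B(xb_*))_j=xb_{*,j}-\kappa_j\big(d_j-\psi(\psi(d_j))\big)=\big(x-2x^{3/2}+O(x^2)\big)b_{*,j},
\end{equation}
uniformly on $[0,T]$. The sequences $x_{k+1}=x_k-2x_k^{3/2}\pm Cx_k^2$, started from small positive values, decrease to zero and satisfy $x_{k+1}^{-1/2}-x_k^{-1/2}\to1$. Hence $k^2x_k\to1$.

Along the orbit of $y$, the functions $b_k$ decrease. So
\[
b_{k-1,j}-b_{k,j}=\kappa_j\big(d_{k,j}-\psi(\psi(d_{k,j}))\big)\to0
\]
pointwise, which forces $d_{k,j}\to0$. Dominated convergence gives $a_k\to0$, and thus $b_k\to0$. The convergence is uniform by Dini's theorem.

Consequently some iterate $\B^ky$ lies below a small multiple of $b_*$, while $y$ lies above a small positive multiple of $b_*$. The claim follows from (\ref{A small}), (\ref{B small}) and order preservation.
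\end{proof}

\begin{proposition}\label{prop tail}
For the orbit of $K_1\ell$,
\[
\lim_{k\to\infty}\ \limsup_{\sigma\to0}\ \big|k^2a_{n_\sigma+k}(0)-a_*(0)\big|=0 .
\]
\end{proposition}
\begin{proof}
Fix $T'<T$, and let $\A_{T'},\B_{T'}$ be the maps with horizon $T'$. Since $a_{n+1}(T')\ge0$, comparison gives $a_{n+1}\ge\A_{T'}b_n$ and $b_{n+1}\ge\B_{T'}b_n$ on $[0,T']$. By Lemma \ref{lem descent} with $y=1$, for $k>C_2$ and small $\sigma$,
\[
\big(\A_{T'}\B_{T'}^{\,k+C_3-1}1\big)(0)\le a_{n_\sigma+k}(0)\le\big(\A\B^{\,k-C_2-1}C_2\big)(0).
\]
Apply Lemma \ref{lem tail} to both sides. Then let $T'\uparrow T$, using the continuous dependence of the solution of (\ref{astar}) on the horizon.
\end{proof}

\begin{theorem}\label{thm uniform}
Under Assumption \ref{assump}, let $(a_n)$ be given by (\ref{psi}) and (\ref{ode})--(\ref{orbit}) with the seed $K_1\ell$. Then, with the other parameters fixed,
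\[
\lim_{\sigma\to0}\ \sup_{n\ge2}\ \Big|\frac{V_\infty-V_n}{\sigma^2}-a_n(0)\Big|=0 .
\]
Let $\bar n:=\lfloor\sqrt{\log\ell}\rfloor$. The threshold strategy with $n\wedge\bar n$ round trips has expected profit $V_n-o(\sigma^2)$, uniformly in $n\ge2$.
\end{theorem}
\begin{proof}
We compare the orbits of $\phi^+$ and $\phi^-$, which enclose the orbit of $K_1\ell$. By Lemma \ref{lem fixed}, $\kappa_jd_{2,j}^\pm=K_1\ell+O(\sqrt\ell)$. By (\ref{psi bounds}), $|v_{2,j}^+-v_{2,j}^-|$ is at most $C\ell^{-1/4}$ for $t\le T-\ell^{-1/4}$, and at most $C\log\ell$ elsewhere. Hence
\[
\|a_2^+-a_2^-\|_\infty+\sum_{j\in J}\|b_{2,j}^+-b_{2,j}^-\|_{L^1}\le C\ell^{-1/5}.
\]
The two orbits are ordered, and $\psi$ is increasing and $1$-Lipschitz. So (\ref{ode}) and (\ref{B}) give
\begin{align*}
0\le a_{n+1}^+-a_{n+1}^-&\le C\sum_{j\in J}\|b_{n,j}^+-b_{n,j}^-\|_{L^1},\\
0\le b_{n+1,j}^+-b_{n+1,j}^-&\le(b_{n,j}^+-b_{n,j}^-)+(a_{n+1}^+-a_{n+1}^-).
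\end{align*}
Thus $a_n^+(0)-a_n^-(0)\le C^n\ell^{-1/5}$ for $n\ge2$. This tends to zero uniformly for $n\le\bar n$, and Proposition \ref{prop sandwich} proves both claims in that range.

Since $\bar n-n_\sigma\to\infty$, Proposition \ref{prop tail} and monotonicity give $a_{\bar n}(0)\to0$. Hence $\Delta_{\bar n}$ and the cost of the threshold strategy with $\bar n$ round trips also tend to zero. For $n>\bar n$ the claims follow from $0\le\Delta_n\le\Delta_{\bar n}$ and $0\le a_n(0)\le a_{\bar n}(0)$.
\end{proof}

We can now answer the question in the title.

\begin{theorem}\label{thm logstar}
Under Assumption \ref{assump}, fix $\delta>0$ and all model parameters except $\sigma$. As $\sigma\to0$,
\begin{equation}\label{logstar}
\min\{n:V_\infty-V_n\le\delta\sigma^2\}=\log^*(1/\sigma)+O(1),
\end{equation}
where the bound on the last term depends on $\delta$. Moreover, with $a_*$ given by (\ref{astar}),
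\begin{equation}\label{beyond}
\lim_{k\to\infty}\ \limsup_{\sigma\to0}\ \Big|\,k^2\,\frac{V_\infty-V_{\log^*(1/\sigma)+k}}{\sigma^2}-a_*(0)\Big|=0 .
\end{equation}
\end{theorem}
\begin{proof}
Formula (\ref{beyond}) follows from Theorem \ref{thm uniform} and Proposition \ref{prop tail}. It provides a fixed $k$ with $\Delta_{n_\sigma+k}\le\delta$ for all small $\sigma$. Lemma \ref{lem descent}(ii) with $y=2\delta$ and Theorem \ref{thm uniform} give $\Delta_{n_\sigma-C_3}>\delta$ for all small $\sigma$. Since $\Delta_n$ is nonincreasing, (\ref{logstar}) follows.
\end{proof}

\section{Discussions}\label{sec disc}

Section \ref{subsec shape} reads off some features of the solution. Section \ref{subsec scope} states what the proofs cover and what they leave open.

\subsection{The shape of the strategy}\label{subsec shape}

Fix $t<T$ and $i\ge2$. Since $1/\psi'(d)\sim d$ as $d\to\infty$, Lemma \ref{lem fixed} shows that with $i$ alarms left the threshold for $Z_j$ is asymptotic to $K_{i-1}(t)\ell_{i-1}/\kappa_j(t)$. Successive alarms therefore require weighted odds of orders
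\[
\ell_{n-1},\ \ell_{n-2},\ \dots,\ \ell_1,\ \text{ and finally at least }\ \sigma^{-2}.
\]
Each false alarm exponentiates the scale of the evidence required for the next one.

By Proposition \ref{prop unlimited} and Theorem \ref{thm fixed}, the ratio $(\overline V-V_n)/(\overline V-V_\infty)$ tends to $1$ for every $n\ge2$. For $n=1$ it tends to $1+K_1(0)/K(0)\ge2$. Two round trips thus already attain the leading order of the loss relative to full information.

A single round trip also treats buying and selling differently. A last sale is irreversible, so it must wait until the levels in $J'$ have been ruled out. A last purchase can still be undone. For example, if $\mu_0=3$ and $U$ takes the values $1$ and $-1$, the limiting ratio for $n=1$ is $4$. With all signs reversed it is $2$. The factors $\gamma_j$ that record this difference enter the leading term for $n=1$, only the constant $D_2$ for $n=2$, and neither term for $n\ge3$.

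\subsection{Scope of the results}\label{subsec scope}

After Lemma \ref{lem measure}, the proofs use only that $w$ and the $f_j$ are positive and continuously differentiable on $[0,T]$. The results therefore hold for any joint law of $(\rho,U)$, independent of $W$, such that $\Prob(\theta(T)=\mu_0)>0$ and each measure $\Prob(\rho\in dt,\,U=\mu_j)$, $j\ge1$, has a positive $C^1$ density $\nu_j$ on $[0,T]$. In the definitions of Section \ref{subsec const} one then takes
\[
w(t)=x_0|\mu_0|e^{\mu_0t}\,\Prob(\theta(t)=\mu_0),\qquad f_j(t)=x_0|\mu_j|e^{\mu_0t}\nu_j(t).
\]

The theorems are limit statements, and iterated logarithms grow very slowly. We make no claim of numerical accuracy at a moderate signal-to-noise ratio, such as that of the example in \cite{AKL}. We have also not treated an initial drift $\mu_0=0$, a continuum of possible new levels, or interventions that move the price.

\end{document}
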